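# The sharp steplength coordination threshold for stochastic approximation in strongly monotone Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic approximation (SA) for a Nash game whose mapping is $\eta$-strongly monotone and $L$-Lipschitz. The players choose their own steplengths, subject only to the requirement that at each iteration they agree within a factor $1+\beta$. Yousefian, Nedić and Shanbhag proved almost-sure convergence for $\beta<\eta/L$. We ask how large $\beta$ can actually be, and show that the threshold is $\pi\eta/L+O((\eta/L)^{3/2})$ as $\eta/L\to0$. Below the threshold, convergence holds for any number of players, nonlinear mappings, convex constraints and steplengths that depend on the past. Above it, the scheme diverges in a quadratic game with two scalar players. A common quadratic Lyapunov function cannot certify any $\beta$ beyond $2\eta/(L-\eta)$, so the proof uses the frequency content of whole trajectories.

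## I. Introduction

We study an $N$-player stochastic Nash game in which player $i$, given the rival decisions $x_{-i}$, solves the convex problem
$$\min_{x_i\in X_i}\ \mathsf E[f_i(x_i,x_{-i},\xi_i)].\tag{1}$$
In a distributed SA scheme, each player repeatedly takes a projected step along a sampled gradient of its own cost. The players need not use the same steplength, and we are interested in how much disagreement the scheme tolerates.

Koshal et al. [1] analyzed regularized SA schemes with partially coordinated steplengths. For strongly monotone games, Yousefian et al. [2], [3] proved convergence when the ratio of the largest to the smallest steplength never exceeds $1+\beta$, with $\beta<\eta/L$. They built their adaptive rules on this condition, and theirs is the work closest to ours. Chasnov et al. [4] gave local guarantees for non-uniform learning rates. Wang et al. [5] allowed asynchronous updates under a quasidominance assumption, which limits the coupling between players. To our knowledge, the largest admissible $\beta$ has not been determined.

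A simple refinement of the argument in [2] reaches $\beta<2\eta/(L-\eta)$, and no common quadratic Lyapunov function goes further (Proposition 3). Beyond that value, the error can grow for a while. The cause is that the coupling moves error from one player to another, and well-timed steplengths amplify each transfer. One might expect many players, a nonlinear mapping or active constraints to sustain this growth indefinitely.

In this paper, we show that they cannot do so until $\beta$ reaches approximately $\pi\eta/L$, and that the constant $\pi$ is optimal. The proof has two ingredients.

1. A slowly decaying trajectory of a monotone $L$-Lipschitz system has almost no energy at frequencies above $L$, even when the system is nonlinear and constrained. A qualitative precursor is the result of Dafermos and Slemrod [6] that contraction semigroups act by affine isometries on their limit sets.
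2. Such a trajectory moves error between players at an average rate of at most about $2/\pi$ times the pointwise bound.

Testing a monotone nonlinearity against convolutions goes back to Zames and Falb [7]. Comparing SA with an ODE that has time-varying diagonal gains goes back to Borkar [8].

Section II states the problem. Section III develops the two ingredients, and Section IV proves almost-sure convergence. Section V gives the divergent example and identifies the threshold. Section VI compares the explicit bounds numerically.

**Notation:** We write $\|x\|$ for the Euclidean norm, $x_i$ for the block of player $i$, and $x^j$ for the $j$th scalar coordinate. The projection on $X$ is $\Pi_X$, and the normal cone is $\mathcal N_X$. For a function $x$ on $\mathbb R$, $\|x\|_2$ is its $L^2$ norm and $\hat x$ is its unitary Fourier transform. A superscript $H$ denotes the conjugate transpose. The letter $C$ denotes absolute constants, while $K$ denotes constants that may depend on the problem data. Both may change from line to line.

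## II. Problem formulation

Let $X=\prod_iX_i\subseteq\mathbb R^n$, and let $F$ have blocks $F_i(x)=\nabla_{x_i}\mathsf E[f_i(x,\xi_i)]$. The equilibria of (1) are the points $x^*\in X$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in X$. The scheme of [2] is
$$x_{k+1,i}=\Pi_{X_i}\big(x_{k,i}-\gamma_{k,i}(F_i(x_k)+w_{k,i})\big),\qquad i=1,\dots,N,\tag{2}$$
where $w_k$ is the sampling error, $x_0\in X$ and $\mathsf E\|x_0\|^2<\infty$. Let $\{\mathcal F_k\}$ be a filtration such that $x_0,w_0,\dots,w_{k-1}$ are $\mathcal F_k$-measurable.

**Assumption 1.** The sets $X_i$ are nonempty, closed and convex. On $X$, the mapping $F$ is $L$-Lipschitz and $\eta$-strongly monotone, with $0<\eta\le L$.

**Assumption 2.** The steplengths $\gamma_{k,i}$ are $\mathcal F_k$-measurable and satisfy
$$\delta_k\le\gamma_{k,i}\le(1+\beta)\delta_k,$$
where the $\delta_k>0$ are deterministic, $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$.

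**Assumption 3.** $\mathsf E[w_k\mid\mathcal F_k]=0$ and $\mathsf E[\|w_k\|^2\mid\mathcal F_k]\le\nu^2$ for all $k$.

Under Assumption 1, there is a unique equilibrium $x^*$ [9, Theorem 2.3.3]. We define the *coordination threshold* $\beta^*(\eta/L)$ as the supremum of those $\beta$ for which Assumptions 1–3 imply $x_k\to x^*$ almost surely (a.s.), for every number of players and every dimension. The threshold $\beta^*_{\rm aff}\ge\beta^*$ is defined in the same way for affine $F$ and $X=\mathbb R^n$.

**Remark:** The difficulty comes from ratios that change over time. If $\gamma_{k,i}=r_i\delta_k$ with fixed $r_i$, the usual argument applied to $\sum_i\|x_i-x_i^*\|^2/r_i$ gives convergence for every $\beta$.

In Sections III and IV, we translate so that $x^*=0$. We also arrange that $L=1$, by dividing $F$ and $w_k$ by $L$ and multiplying the steplengths by $L$. We put $A=F+\mathcal N_X$. This operator has domain $X$, is $\eta$-strongly monotone, and satisfies $0\in A(0)$.

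## III. Bounds on the exchange of error among players

For $x\in H^1(\mathbb R;\mathbb R^n)$, define
$$V(x)=\sum_{j=1}^n\int_{\mathbb R}|x^j\dot x^j|\,dt.$$
This is half the total variation of the squared coordinate errors. Our aim is to show that $V(x)$ is at most about $\frac2\pi\|x\|_2^2$ when $x$ approximately solves $-\dot x\in A(x)$.

We begin with an inequality of Bernstein type (see [10] for background). Define
$$p(\omega)=\frac{4\omega^2(\omega^2-1)}{5-\omega^2},\qquad|\omega|\le2.$$
Note that $p\le0$ on $[-1,1]$. The role of $p$ is to account for spectrum outside that interval.

**Lemma 1.** *If $f\in L^2(\mathbb R)$ is real and $\hat f$ is supported in $[-2,2]$, then*
$$\pi\int|ff'|\,dt\le2\|f\|_2^2+\int p\,|\hat f|^2d\omega.$$

*Proof.* We may assume $f\not\equiv0$. The function $f$ is analytic, and it and all its derivatives lie in $L^2$ and vanish at infinity. Write
$$f-\mathrm if'=Qe^{\mathrm i\phi},\qquad Q\ge 0,\qquad r=f+f''.$$
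Away from the isolated zeros of $Q$, differentiation gives $Q'=-r\sin\phi$ and $Q\phi'=Q-r\cos\phi$. Hence, if $W$ is $C^1$ and $2\pi$-periodic and $d\in\{1,2\}$, then $Q^dW(\phi)$ is Lipschitz, vanishes at infinity, and satisfies almost everywhere
$$(Q^dW(\phi))'=Q^dW'(\phi)-rQ^{d-1}\big(d\,W(\phi)\sin\phi+W'(\phi)\cos\phi\big).\tag{3}$$

The Fourier series of $|\sin2\phi|$ gives
$$\pi|ff'|=Q^2(1-\psi(\phi)),\qquad\psi(\phi)=\sum_{k\ge1}c_k\cos4k\phi,\qquad c_k=\frac2{4k^2-1},\tag{4}$$
with $\sum_kc_k=1$. Let $\Psi$ be the mean-zero antiderivative of $\psi$, and set
$$W_0=2\Psi\sin\phi+\psi\cos\phi=\sum_{m=3,5,7,\dots}a_m\cos m\phi,\qquad a_{4k\mp1}=c_k\Big(\frac12\pm\frac1{4k}\Big).$$
The $a_m$ are positive and sum to one, with $a_3=1/2$ and $a_5=1/6$. For $l\ge0$, define
$$W_l=\sum_ma_mm^{-l}\cos(m\phi-l\pi/2),\qquad H_l=W_{l+1}\sin\phi+W_l\cos\phi,$$
and $I_l=\int r^{(l)}QW_l(\phi)\,dt$. Observe that $W_{l+1}'=W_l$.

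Relation (3) with $d=2$ and $W=\Psi$ gives $\int Q^2\psi(\phi)\,dt=I_0$. Relation (3) with $d=1$ and $W=W_{l+1}$, followed by integration by parts, gives
$$I_l=-I_{l+1}+\int rr^{(l)}H_l(\phi)\,dt.$$
Since $|I_l|\le(2/3)^l\|r\|_2\|Q\|_2\to0$, we obtain
$$\int Q^2\psi(\phi)\,dt=\sum_{l\ge0}(-1)^l\int rr^{(l)}H_l(\phi)\,dt.\tag{5}$$

By the Cauchy–Schwarz inequality, the term of index $m$ in $H_l$ has absolute value at most $a_mm^{-l}$. The term $m=3$ in $H_0$ equals $\frac13\cos2\phi+\frac16\cos4\phi$, which is at least $-\frac14$. Therefore
$$H_0\ge-\frac34,\qquad|H_l|\le3^{1-l}\Big(\frac16+\frac1{30}+\frac1{21}\Big)\le\frac{3^{1-l}}4\quad(l\ge1).$$
For $l\ge1$, we use
$$|rr^{(l)}H_l|\le5^{-l}(r^{(l)})^2+\tfrac145^lH_l^2r^2,\qquad\sum_{l\ge1}\tfrac145^lH_l^2\le\tfrac{45}{256}<\tfrac14.$$
It follows that (5) is at least $-\sum_{l\ge0}5^{-l}\|r^{(l)}\|_2^2$. By (4) and Plancherel's theorem,
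$$\pi\int|ff'|\,dt\le\int\Big(1+\omega^2+\frac{(1-\omega^2)^2}{1-\omega^2/5}\Big)|\hat f|^2d\omega.$$
The expression in parentheses equals $2+p(\omega)$. ∎

The operator $A$ is in general neither linear nor Lipschitz. The next lemma shows that its averages still obey a Lipschitz-type bound, up to a covariance term.

**Lemma 2.** *Let Assumption 1 hold with $L=1$. Let $x$ and $g$ be square-integrable random vectors with $g\in A(x)$ a.s., and put $S=\mathsf E[g^Tx]-\mathsf E[g]^T\mathsf E[x]$. If $u$ and $v$ are random variables with mean zero and $|u|,|v|\le1$, then*
$$\mathsf E[ug]^T\mathsf E[vx]\le\|\mathsf E[ux]\|\,\|\mathsf E[vx]\|+17S.$$

*Proof.* For a bounded random variable $q$, write $x_q=\mathsf E[qx]$ and $g_q=\mathsf E[qg]$. With tildes denoting an independent copy, define
$$S_q=\mathsf E[q]\,\mathsf E[qg^Tx]-g_q^Tx_q=\tfrac12\mathsf E\big[q\tilde q\,(g-\tilde g)^T(x-\tilde x)\big].$$
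Monotonicity of $A$ gives $|S_q|\le\|q\|_\infty^2S$. In particular, $g_v^Tx_v=-S_v\le S$.

Let $y_\pm=\mathsf E[(1\pm u/2)x]$. These points lie in $X$, since $X$ is closed and convex. Let $q_\pm=1\pm(u-v)/2$, which take values in $[0,2]$ and have mean one. Then $x_{q_\pm}-y_\pm=\mp x_v/2$. Since $F(y_\pm)\in A(y_\pm)$, monotonicity gives
$$0\le\mathsf E\big[q_\pm(g-F(y_\pm))^T(x-y_\pm)\big]=S_{q_\pm}\mp\tfrac12(g_{q_\pm}-F(y_\pm))^Tx_v.$$
Adding the two relations and using $g_{q_+}-g_{q_-}=g_u-g_v$, we obtain
$$g_u^Tx_v\le16S+g_v^Tx_v+(F(y_+)-F(y_-))^Tx_v.$$
The result follows because $\|F(y_+)-F(y_-)\|\le\|y_+-y_-\|=\|x_u\|$. ∎

We now apply Lemma 2 to time averages. Fix, once and for all, a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac32,\frac32]$ and is supported in $[-2,2]$.

**Lemma 3.** *Let Assumption 1 hold with $L=1$. Let $x\in H^1(\mathbb R;\mathbb R^n)$ and $g\in L^2(\mathbb R;\mathbb R^n)$ satisfy $g(t)\in A(x(t))$ almost everywhere, and put $e=\dot x+g$. Then:*

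(a) $\displaystyle\int p\,\chi^2\|\hat x\|^2d\omega\le C\|e\|_2\|\dot x\|_2$.

(b) $\displaystyle\int_{|\omega|\ge3/2}\omega^2\|\hat x\|^2d\omega\le C\|e\|_2\|\dot x\|_2$.

*Proof.* Let $a$ and $b$ be smooth, compactly supported functions with $a(0)=b(0)=0$, $a(-\omega)=\overline{a(\omega)}$ and $b(-\omega)=\overline{b(\omega)}$. They are the Fourier multipliers of real Schwartz kernels $\mu_a$ and $\mu_b$ with integral zero.

Let $\rho(s)=\frac2\pi(1+s^2)^{-2}$, a probability density with variance one. Choose $M$ such that $|\mu_a|,|\mu_b|\le M\rho$. For $\lambda\ge1$, write $\rho^\lambda(s)=\lambda\rho(\lambda s)$, and define $\mu_a^\lambda$ and $\mu_b^\lambda$ in the same way.

Fix $t$, and let $s$ have density $\rho^\lambda$. We apply Lemma 2 to $x(t-s)$ and $g(t-s)$, with $u=\mu_a^\lambda(s)/(M\rho^\lambda(s))$ and $v=\mu_b^\lambda(s)/(M\rho^\lambda(s))$. At every $t$, this gives
$$(\mu_a^\lambda*g)^T(\mu_b^\lambda*x)\le\tfrac12\|\mu_a^\lambda*x\|^2+\tfrac12\|\mu_b^\lambda*x\|^2+17M^2S,\tag{6}$$
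where $S=\rho^\lambda*(g^Tx)-(\rho^\lambda*g)^T(\rho^\lambda*x)$.

The characteristic function $\varphi$ of $\rho$ is real and satisfies $0\le1-\varphi(\omega)^2\le\min(1,\omega^2)$. Since $\hat g=\hat e-\mathrm i\omega\hat x$, we have
$$\int S\,dt=\int\big(1-\varphi(\omega/\lambda)^2\big)\operatorname{Re}(\hat x^H\hat e)\,d\omega.$$
With $a$ and $b$ evaluated at $\omega/\lambda$, the integral of the left side of (6) is
$$\int\omega\operatorname{Im}(a\bar b)\|\hat x\|^2d\omega+\operatorname{Re}\int a\bar b\,\hat x^H\hat e\,d\omega.$$
Here $|ab|$ is at most a constant times $\min(1,\omega^2/\lambda^2)$. Integrating (6) therefore yields
$$\int\Big(\omega\operatorname{Im}(a\bar b)-\frac{|a|^2+|b|^2}2\Big)\|\hat x\|^2d\omega\le C_{a,b}\int\min\Big(1,\frac{\omega^2}{\lambda^2}\Big)\|\hat e\|\|\hat x\|\,d\omega,\tag{7}$$
where $C_{a,b}$ depends only on the functions $a$ and $b$.

(a) Take $\lambda=1$, $a=2\mathrm i\omega\chi/\sqrt{5-\omega^2}$ and $b=-\mathrm i\omega a$. The left side of (7) becomes $\frac12\int p\chi^2\|\hat x\|^2d\omega$. On the right, use $\min(1,\omega^2)\le|\omega|$ and the Cauchy–Schwarz inequality.

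(b) Fix a real even $a$ that is supported in $1\le|\omega|\le4$ and equals one on $\frac32\le|\omega|\le3$. Let $b=-\mathrm i\operatorname{sgn}(\omega)a$. The weight on the left of (7) is then $(|\omega|-1)a(\omega/\lambda)^2$, which is nonnegative.

Multiply (7) by $\lambda$ and sum over $\lambda=1,2,4,\dots$. The sets $\{\frac32\lambda\le|\omega|\le3\lambda\}$ cover $\{|\omega|\ge\frac32\}$, and on each of them $\lambda(|\omega|-1)\ge\omega^2/9$. On the right, $\sum_\lambda\min(\lambda,\omega^2/\lambda)\le4|\omega|$. The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Convergence of the distributed SA scheme

We prove convergence under either of the following conditions:
$$\frac\beta\pi+C_0\beta^{3/2}<\frac\eta L,\tag{8}$$
$$\frac\beta\pi+\frac32\beta^2<\frac\eta L,\quad\text{with $F$ affine and $X=\mathbb R^n$}.\tag{9}$$
Here $C_0\ge1$ is an absolute constant, fixed in the proof of Lemma 4. Both conditions imply $\beta<1$, so that $\epsilon=\beta/(2+\beta)$ is less than $1/3$.

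We first treat continuous time. A *schedule* is a piecewise constant function $D(t)=\operatorname{diag}(d_1(t)I,\dots,d_N(t)I)$, with finitely many jumps on bounded intervals, such that $|1/d_i(t)-1|\le\epsilon$. In particular, $\frac34\le d_i\le\frac32$. Consider
$$-\dot y\in D(t)A(y)=D(t)F(y)+\mathcal N_X(y),\qquad y(0)\in X.\tag{10}$$
The equality holds because $\mathcal N_X(y)$ is a product of cones.

We use two standard facts. If $F$ is monotone and continuous on a closed convex set $X$, then $F+\mathcal N_X$ is maximal monotone [11, Theorem 3]. If $B$ is maximal monotone, then $-\dot y\in B(y)$ has a unique Lipschitz solution from every point of its domain [12, Theorem 3.1]. For constant $D$, the operator $DA$ is maximal monotone in the inner product $u^TD^{-1}v$. Hence (10) has a unique locally Lipschitz solution.

**Lemma 4.** *Let Assumption 1 hold, together with (8) or (9). Then there is $T>0$ such that every solution of (10), under every schedule, satisfies $\|y(t)\|\le\frac14\|y(0)\|$ for all $t\ge T$.*

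*Proof.* **Step 1: elementary estimates.** Put $c=F(0)$ and $v=-D^{-1}\dot y-F(y)\in\mathcal N_X(y)$. Since $0$ is the equilibrium, we have $c_i^Ty_i\ge0$ and $v_i^Ty_i\ge0$ for each $i$. Thus
$$\tfrac12\tfrac d{dt}\|y\|^2+\tfrac34c^Ty\le\tfrac32\|y\|^2.\tag{11}$$
For almost every $t$, the function $s\mapsto v(t)^Ty(s)$ is differentiable and maximal at $s=t$, so $v^T\dot y=0$. Consequently $\frac23\|\dot y\|^2\le-F(y)^T\dot y$, which gives
$$\|\dot y\|\le\tfrac32\|F(y)\|,\qquad\tfrac13\|\dot y\|^2+\tfrac d{dt}c^Ty\le\tfrac34\|y\|^2.\tag{12}$$

By (11), $\|y(t)\|\le e^{3t/2}\|y(0)\|$ and $\int_0^1c^Ty\,dt\le C\|y(0)\|^2$. Multiplying the second inequality in (12) by $t$ and integrating gives $\int_0^1t\|\dot y\|^2dt\le C\|y(0)\|^2$. Hence there is $t_0\in(\frac12,1)$ at which (10) holds and
$$\|y(t_0)\|+\|\dot y(t_0)\|+\|v(t_0)+c\|\le C\|y(0)\|.\tag{13}$$

**Step 2: extension to the whole line.** Until Step 4, assume that $D(t)=I$ for all large $t$. Then $y$ eventually decays exponentially by strong monotonicity, and $\dot y\in L^2$ by (12). Define $x$ and $g$ as follows.

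- For $t\ge t_0$, let $x=y$ and $g=-D^{-1}\dot y$.
- For $t\le t_0-1$, let $x=g=0$.
- In between, let $x=\Pi_X(P)$ and $g=F(x)+P-x$, where $P(t)=-c+(t-t_0+1)(y(t_0)+v(t_0)+c)$.

Since $\Pi_X(-c)=0$ and $\Pi_X(y(t_0)+v(t_0))=y(t_0)$, the function $x$ is continuous. The pair $(x,g)$ satisfies the hypotheses of Lemma 3.

For $t>t_0$, the residual $e=\dot x+g=(I-D^{-1})\dot x$ satisfies $|e^j|\le\epsilon|\dot x^j|$. On $[t_0-1,t_0]$, relation (13) gives $\|e\|\le C\|y(0)\|$. Moreover, $\eta\|x\|_2^2\le\int g^Tx\,dt=\int e^Tx\,dt$. We conclude that
$$\|e\|_2\le\epsilon\|\dot x\|_2+C\|y(0)\|,\qquad\eta\|x\|_2^2\le\epsilon V(x)+C\|y(0)\|\|x\|_2.\tag{14}$$

**Step 3: a uniform bound $\|x\|_2\le K\|y(0)\|$.** Suppose that no such $K$ exists. Then $\|y(0)\|/\|x\|_2\to0$ along some sequence of solutions and schedules. The terms $o(1)$ below refer to this sequence.

Write $x=z+\zeta$, where $\hat z$ is $\hat x$ multiplied by an even cutoff with values in $[0,1]$ and support in $[-2,2]$. Apply Lemma 1 to each coordinate of $z$, and use $x^j\dot x^j=z^j\dot z^j+\zeta^j\dot z^j+x^j\dot\zeta^j$. This gives
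$$V(x)\le\frac2\pi\|x\|_2^2+\frac1\pi\int p\|\hat z\|^2d\omega+\|\zeta\|_2\|\dot x\|_2+\|x\|_2\|\dot\zeta\|_2.\tag{15}$$

*Under (8)*, take the cutoff $\chi$. Lemma 3(b) gives $\|\dot x\|_2^2\le\frac94\|x\|_2^2+C_1\|e\|_2\|\dot x\|_2$ for an absolute constant $C_1$. Hence $\|\dot x\|_2\le\frac32\|x\|_2+C_1\|e\|_2$. Since $C_0\beta^{3/2}<1$, taking $C_0$ large ensures $C_1\epsilon\le\frac14$. Then (14) gives
$$\|\dot x\|_2\le(2+o(1))\|x\|_2,\qquad\|e\|_2\le(\beta+o(1))\|x\|_2.$$
By Lemma 3, each of $\int p\|\hat z\|^2d\omega$, $\|\dot\zeta\|_2^2$ and $\|\zeta\|_2^2$ is at most $(C\beta+o(1))\|x\|_2^2$. So (15) yields
$$V(x)\le\Big(\frac2\pi+C_2\sqrt\beta+o(1)\Big)\|x\|_2^2,$$
where $C_2$ is absolute and does not depend on $C_0$. As $\epsilon\le\beta/2$, relation (14) now gives $\eta\le\beta/\pi+C_2\beta^{3/2}$. Choosing also $C_0\ge C_2$, we contradict (8).

*Under (9)*, take as cutoff the indicator of $[-\frac32,\frac32]$. Now $g=Gx$ for a matrix $G$ with $\|G\|\le1$. Thus $\|\dot x\|_2\le\|x\|_2+\|e\|_2$, and (14) gives
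$$\|\dot x\|_2\le(1+\beta/2+o(1))\|x\|_2,\qquad\|e\|_2\le(\beta/2+o(1))\|x\|_2.$$
We also have $(|\omega|-1)\|\hat x\|\le\|\hat e\|$. Let $e_-$ and $e_+$ be the $L^2$ norms of $\hat e$ inside and outside $[-\frac32,\frac32]$. Then $\|\zeta\|_2\le2e_+$ and $\|\dot\zeta\|_2\le3e_+$.

On $[-\frac32,\frac32]$, we have $p(\omega)\le3\pi\max(|\omega|-1,0)$. The last three terms of (15) therefore total at most
$$\big(3e_-+(5+\beta+o(1))e_+\big)\|x\|_2\le(6+\beta+o(1))\|e\|_2\|x\|_2.$$
By (14),
$$\eta\le\frac\beta{2+\beta}\Big(\frac2\pi+\frac{\beta(6+\beta)}2\Big)\le\frac\beta\pi+\frac32\beta^2,$$
which contradicts (9).

**Step 4: uniform decay.** On any bounded interval, an arbitrary schedule agrees with one that is eventually $I$. Steps 1–3 thus give $\int_0^\infty\|y\|^2dt\le K\|y(0)\|^2$ for all schedules.

We finish with the argument of Datko [13]. By (11), $\|y(t)\|^2\le e^3\int_{t-1}^t\|y(s)\|^2ds$ for $t\ge1$. Hence $\|y(t)\|\le K\|y(0)\|$ for all $t\ge0$. A time shift of a schedule is a schedule, so $\|y(t)\|\le K\|y(s)\|$ whenever $s\le t$. Squaring and integrating over $s\in[0,t]$ gives $t\|y(t)\|^2\le K\|y(0)\|^2$, which proves the lemma. ∎

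We now transfer this estimate to scheme (2).

**Proposition 1 (Almost-sure convergence).** *Let Assumptions 1–3 hold, together with (8) or (9). Then the iterates of (2) converge to $x^*$ almost surely and in mean square.*

*Proof.* Put $h_k=(1+\epsilon)\delta_k$ and $D_k=\operatorname{diag}(\gamma_{k,i}I)/h_k$. Since $1+\beta=(1+\epsilon)/(1-\epsilon)$, the diagonal entries of $D_k^{-1}$ lie in $[1-\epsilon,1+\epsilon]$. Scheme (2) reads
$$x_{k+1}=\Pi_X\big(x_k-h_kD_k(F(x_k)+w_k)\big).$$
Let $t_k=\sum_{l<k}h_l$. With $T$ from Lemma 4, choose deterministic indices $0=k_0<k_1<\cdots$ such that
$$T\le t_{k_{j+1}}-t_{k_j}\le T+\sup_kh_k.$$
The numbers $s_j=\sum_{k_j\le k<k_{j+1}}h_k^2$ are summable.

Fix $j$. Let $y$ solve (10) from $y(t_{k_j})=x_{k_j}$, with $D(t)=D_k$ on $[t_k,t_{k+1})$. Write $y_k=y(t_k)$, $u_k=x_k-y_k$ and $B=1+\|x_{k_j}\|$. By (11) and (12), $\|F(y)\|$ and $\|\dot y\|$ are at most $KB$ on this block, with $K$ independent of $j$.

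By monotonicity of $\mathcal N_X$ and Gronwall's inequality, $y_{k+1}$ is a continuous function of $x_{k_j},D_{k_j},\dots,D_k$. It is therefore $\mathcal F_k$-measurable. Nonexpansiveness of the projection and Assumption 3 give
$$\mathsf E[\|u_{k+1}\|^2\mid\mathcal F_k]\le\|x_k-y_{k+1}\|^2-2h_k(x_k-y_{k+1})^TD_kF(x_k)+Kh_k^2(B^2+\|u_k\|^2).$$
Since $x_k\in X$, relation (10) gives
$$\|x_k-y_{k+1}\|^2\le\|u_k\|^2+2\int_{t_k}^{t_{k+1}}(x_k-y)^TD_kF(y)\,dt.$$
Replacing $y(t)$ and $y_{k+1}$ by $y_k$ in the two inner products costs at most $Kh_k^2(B^2+\|u_k\|^2)$. Their sum then becomes $-2h_ku_k^TD_k(F(x_k)-F(y_k))$, which is at most $3h_k\|u_k\|^2$. Hence
$$\mathsf E[\|u_{k+1}\|^2\mid\mathcal F_k]\le(1+Kh_k)\|u_k\|^2+Kh_k^2B^2.$$

Let $m_j=\mathsf E\|x_{k_j}\|^2$. Iterating from $u_{k_j}=0$ and using Lemma 4, we obtain
$$m_{j+1}\le\tfrac18m_j+Ks_j(1+m_j).$$
For large $j$, this gives $m_{j+1}\le\frac12m_j+Ks_j$. Thus $\sum_jm_j<\infty$.

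It remains to control the iterates within a block. Since $\Pi_X(-h_kD_kF(0))=0$, we have
$$\mathsf E[\|x_{k+1}\|^2\mid\mathcal F_k]\le(1+Kh_k)\|x_k\|^2+Kh_k^2.$$
Consequently, for $k_j\le k\le k_{j+1}$, the process
$$\|x_k\|^2\prod_{k_j\le l<k}(1+Kh_l)^{-1}+K\sum_{k\le l<k_{j+1}}h_l^2$$
is a nonnegative supermartingale. The products are bounded away from zero, uniformly in $j$. It follows that $\mathsf E\|x_k\|^2\le K(m_j+s_j)$ on the block, which proves mean-square convergence. The maximal inequality gives, for every $a>0$,
$$\mathsf P\Big(\max_{k_j\le k\le k_{j+1}}\|x_k\|^2>a\Big)\le K(m_j+s_j)/a.$$
Almost-sure convergence follows from the Borel–Cantelli lemma. ∎

## V. Sharpness of the coordination requirement

Let $\eta<L$ and $\sigma=\sqrt{L^2-\eta^2}$. Consider two unconstrained scalar players with costs
$$f_1=\tfrac\eta2x_1^2+\sigma x_1x_2,\qquad f_2=\tfrac\eta2x_2^2-\sigma x_1x_2.\tag{16}$$
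Here $F(x)=Gx$, where
$$G=\eta I-\sigma J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Assumption 1 holds with constants $\eta$ and $L$. We let the players take turns using the larger steplength. This is the classical way to destabilize a planar switched system (cf. [14]).

**Proposition 2 (Divergence).** *Suppose that $0<\beta\le10$ and*
$$\frac{2\sqrt{1+\beta}}{2+\beta}\ln(1+\beta)>\frac{\pi\eta}{\sqrt{L^2-\eta^2}}.\tag{17}$$
*For every sequence $\{\delta_k\}$ as in Assumption 2, there are deterministic steplengths $\gamma_{k,i}\in\{\delta_k,(1+\beta)\delta_k\}$ with the following property. In game (16) with $w_k=0$, the iterates of (2) are unbounded for every $x_0$ outside a line.*

*Proof.* Put $R=1+\beta$, and define
$$M_1=-\operatorname{diag}(1,R)G,\qquad M_2=-\operatorname{diag}(R,1)G=JM_1J^T.$$
By (17), there is $\theta\in(0,\pi/2)$ with
$$\cos\theta=\frac{(R-1)\eta}{2\sqrt R\,\sigma}<\frac{(R-1)\ln R}{\pi(R+1)}<1.$$
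The eigenvalues of $M_1$ are $-\alpha\pm\mathrm i\Omega$, where $\alpha=(R+1)\eta/2$ and $\Omega=\sqrt R\,\sigma\sin\theta$. For $\tau=\theta/\Omega$, we have
$$e^{\tau M_1}=e^{-\alpha\tau}\Big(\cos\theta\,I+\frac{M_1+\alpha I}{\sqrt R\,\sigma}\Big).$$
The matrix $U=J^Te^{\tau M_1}$ has determinant $e^{-2\alpha\tau}$ and trace $e^{-\alpha\tau}(R^{1/2}+R^{-1/2})$. Its eigenvalues are therefore $R^{\pm1/2}e^{-\alpha\tau}$. Using $\theta/\sin\theta\le\pi/2$ and (17), we find
$$\alpha\tau\le\frac\pi2\cdot\frac{(R+1)\eta}{2\sqrt R\,\sigma}<\frac12\ln R.$$
Thus $P=e^{\tau M_2}e^{\tau M_1}=-U^2$ has eigenvalues $-\Lambda$ and $-\Lambda/R^2$, with $\Lambda>1$.

At iteration $k$, give the larger steplength to player 2 if $\lfloor\tau^{-1}\sum_{l<k}\delta_l\rfloor$ is even, and to player 1 otherwise. Since $\delta_k\to0$, the product $P_j$ of the update matrices over the $j$th period of length $2\tau$ converges to $P$.

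Use coordinates $(v_1,v_2)$ in an eigenbasis of $P$, with $v_1$ corresponding to $-\Lambda$. For all large $j$, the matrix $P_j$ preserves the cone $\{|v_2|\le|v_1|\}$ and multiplies $|v_1|$ on it by at least $(1+\Lambda)/2$. So some orbit started at a late period is unbounded.

Every update matrix is invertible, because $M_1$ and $M_2$ have no real eigenvalues. This orbit therefore comes from some $x_0$. The initial points with bounded orbits form a linear subspace of $\mathbb R^2$, and we have shown that it is proper. ∎

Combining the two propositions gives our main result.

**Corollary 1 (The coordination threshold).** *As $\eta/L\to0$,*
$$\beta^*=\pi\frac\eta L+O\Big(\Big(\frac\eta L\Big)^{3/2}\Big),\qquad\beta^*_{\rm aff}=\pi\frac\eta L+O\Big(\Big(\frac\eta L\Big)^2\Big).$$

*Proof.* Let $q=\eta/L$ be small and let $C$ be a sufficiently large absolute constant. Condition (8) holds at $\beta=\pi q-Cq^{3/2}$, and the inequality in (9) holds at $\beta=\pi q-Cq^2$. Proposition 1 gives the lower bounds.

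The two sides of (17) are $\beta+O(\beta^2)$ and $\pi q+O(q^3)$. So (17) holds at $\beta=\pi q+Cq^2$, and Proposition 2 gives $\beta^*\le\beta^*_{\rm aff}\le\pi q+Cq^2$. ∎

For comparison, we record how far the standard method reaches. Part (a) is a routine refinement of [2, Lemma 2].

**Proposition 3 (The limit of quadratic Lyapunov functions).** *Let $\eta<L$ and $\beta_{\rm q}=2\eta/(L-\eta)$.*

(a) *If Assumptions 1–3 hold and $\beta<\beta_{\rm q}$, then $x_k\to x^*$ a.s.*

(b) *If $\beta>\beta_{\rm q}$, then no positive definite quadratic form is nonincreasing along both $\dot x=M_1x$ and $\dot x=M_2x$.*

*Proof.* (a) Put $b_i=(x_{k,i}-x_i^*)^T(F_i(x_k)-F_i(x^*))$ and $v_k=\|x_k-x^*\|^2$. Then $\sum_ib_i\ge\eta v_k$ and $\sum_i|b_i|\le Lv_k$. Since $|\gamma_{k,i}-(1+\beta/2)\delta_k|\le\beta\delta_k/2$, we have
$$2\sum_i\gamma_{k,i}b_i\ge(2\eta-\beta(L-\eta))\delta_kv_k.$$
Nonexpansiveness of the projection gives
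$$\mathsf E[v_{k+1}\mid\mathcal F_k]\le\big(1-(2\eta-\beta(L-\eta))\delta_k\big)v_k+(1+\beta)^2\delta_k^2(L^2v_k+\nu^2).$$
The Robbins–Siegmund lemma now gives $v_k\to0$ a.s., as in [2, Proposition 1].

(b) Suppose that $x^TZx$ is such a form, with $Z$ symmetric. Conjugation by $J$ interchanges $M_1$ and $M_2$, so $Z+JZJ^T=(\operatorname{tr}Z)I$ defines another such form. Hence $x^TM_1x\le0$ for all $x$.

On the other hand, $\operatorname{diag}(1,-1)G/L$ is a reflection, so it fixes a unit vector $x$. For this vector, $Gx=L(x_1,-x_2)^T$ and $L(x_1^2-x_2^2)=\eta$. It follows that $x^TM_1x=\beta(L-\eta)/2-\eta>0$, a contradiction. ∎

## VI. Numerical comparison

The table evaluates the explicit bounds, expressed as values of $\beta L/\eta$. Convergence bounds are rounded down and divergence bounds are rounded up. No simulation is involved.

| $L/\eta$ | Convergence, [2] | Convergence, Proposition 3(a) | Convergence for affine games, (9) | Divergence, (17) |
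|---|---|---|---|---|
| 50 | 1 | 2.04 | 2.53 | 3.25 |
| 100 | 1 | 2.02 | 2.77 | 3.20 |
| 1000 | 1 | 2.00 | 3.09 | 3.15 |
| $\to\infty$ | 1 | 2 | $\pi$ | $\pi$ |

The general bound (8) also tends to $\pi$. It is omitted because we have not computed $C_0$.

## VII. Concluding remarks

We determined, to first order in $\eta/L$, how closely the players of a strongly monotone game must coordinate their steplengths. The tolerable relative discrepancy is $\pi\eta/L$. To this order, additional players, nonlinearity, constraints, noise and history-dependent steplengths do no more harm than periodic switching in a two-player quadratic game. We have not determined the exact threshold at a fixed condition number, nor whether the error term for general games can be reduced to $O((\eta/L)^2)$.
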